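# The Minimum Cost to Erase Memoryless Sources Perfectly with Limited Randomness

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Stored data are erased perfectly if the overwritten sequence is exactly independent of the confidential sequence. We ask how much randomness this takes at a given cost, for stationary memoryless sources on finite alphabets and additive costs. We show that a random number of entropy rate $R$ gives the minimum cost $D(R+\kappa)$. Here $D$ is a single-letter distortion-rate function with an independence constraint, and $\kappa$ is a multi-letter constant that does not depend on $R$ or on the cost function. This holds for every source if the distribution of the random number may be chosen freely. It holds, with its own constant, for sources with rational conditional probabilities if the random number must be uniform. We also determine when $\kappa=0$, in which case the formula is single-letter. In the first case, this happens if and only if the affine hull of the conditional distributions of the data contains a unit vector. In the second, it happens if and only if the hull contains an integer vector. For almost every real-valued choice of the source probabilities, no finite uniform random number improves on repeating one symbol.

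**Key words:** distortion-rate function, information erasure, perfect privacy, random number generation, randomness extraction

## 1. Introduction

A storage device holds data $X^n$ correlated with a confidential sequence $Y^n$. To erase the information, an encoder that sees only $X^n$ and a random number overwrites the data with a sequence $\hat X^n$ independent of $Y^n$. Overwrites wear out the device, so their cost should be small.

Matsuta and Uyematsu [1] introduced this model. For a uniform random number of limited size, they characterized the minimum cost when the leakage is normalized by the blocklength. For unnormalized leakage, including zero leakage, they allowed an arbitrary stochastic encoder, that is, unlimited randomness. They found that such an encoder can be cheaper than the usual method of repeating one symbol. This leaves a question: *how much randomness does the saving require if nothing at all may leak?*

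Exact independence is a constraint for every value of $Y^n$, however unlikely, and the encoder in general does not know which value occurred. Hence atypical sequences cannot be discarded. On the other hand, the data contain randomness of their own, which might replace part of the random number.

We show that the data replace exactly a fixed rate $\kappa$ of the random number, whatever the cost function and the target cost are. We prove this for all memoryless sources when the random number may have any distribution, and for rational ones when it is uniform. We do not obtain a single-letter expression of $\kappa$ for all sources, but we give a necessary and sufficient condition for $\kappa>0$ in both cases. For uniform random numbers the condition is arithmetic. In Example 3, adding one face to a die with 1000 faces raises the fraction of overwritten symbols at rate zero from $0.5$ to $0.9995$.

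There are several related studies. Berger and Yeung [2] showed that some randomized function of $X$ depends on $X$ and is independent of $Y$ if and only if the rows of $P_{Y|X}$ are linearly dependent. Theorems 2 and 4 are counterparts of this result in which the randomness is charged. Yamamoto [3] studied source coding without a random number, with normalized leakage. The studies [4, 5] optimize a single use of a perfectly private channel, and [6, 7] add a constraint on its mutual information, as in our function $D$. They do not limit the randomness that drives the channel. Beigi et al. [8, 9] characterized when almost uniform bits can be extracted from adaptively chosen dice. Our dice are not chosen adaptively, but we allow no error.

Our proofs borrow the use of stopped martingales from [8], the type-class extractor of Elias [10], the sampler of Knuth and Yao [11], and a mixture decomposition used for exact common information [12]. Combining a positive fractional solution with a signed integral one is an idea from design theory [13].

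Sections 2 and 3 treat general and uniform random numbers, respectively. Section 4 contains the main proofs, and Section 5 concludes.

## 2. Minimum Cost of Perfect Erasure with a General Random Number

### 2.1 Problem Formulation

Logarithms are natural, and $[m]\triangleq\{1,\dots,m\}$. Let $\mathcal X,\mathcal Y,\hat{\mathcal X}$ be finite sets with at least two elements. Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ whose marginals are positive. For $c:\mathcal X\times\hat{\mathcal X}\to[0,c_{\max}]$, let $c_n(x^n,\hat x^n)\triangleq\frac1n\sum_i c(x_i,\hat x_i)$. A *random number* is a random variable with finitely many values that is independent of the source.

**Definition 1.** A pair $(R,\Gamma)$ is *perfectly achievable* if there are random numbers $U_n$ and maps $f_n$ such that $\hat X^n=f_n(X^n,U_n)$ satisfies $I(Y^n;\hat X^n)=0$ for every $n$, and
$$\limsup_{n\to\infty}\frac1nH(U_n)\le R,\qquad \limsup_{n\to\infty}\mathrm E[c_n(X^n,\hat X^n)]\le\Gamma .$$
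The infimum of such $\Gamma$ is denoted by $C_{\rm g}(R)$.

**Definition 2.** An *extractor* of blocklength $\ell$ consists of a random number $U$ and a map $\psi$ such that $W=\psi(X^\ell,U)$ is independent of $Y^\ell$. We define
$$\kappa_{\rm g}\triangleq\sup\frac{H(W)-H(U)}{\ell},$$
where the supremum is over all $\ell$ and all extractors.

For $r\ge0$, let
$$D(r)\triangleq\min_{\substack{\hat X:\ Y-X-\hat X,\\ I(Y;\hat X)=0,\ I(X;\hat X)\le r}}\mathrm E[c(X,\hat X)].$$
The independence constraint is linear in $P_{\hat X|X}$, so $D$ is convex and nonincreasing. It is lower semicontinuous by compactness, and hence continuous. The value $D(0)=\Gamma_{\min}\triangleq\min_{\hat x}\mathrm E[c(X,\hat x)]$ is the cost of repeating the best symbol. For large $r$, $D(r)$ equals the minimum cost $\Gamma^*$ of stochastic encoders [1, Theorem 3].

Write $P_y\triangleq P_{X|Y}(\cdot|y)$ and $P_{y^n}(x^n)\triangleq\prod_iP_{y_i}(x_i)$. Let $\mathcal V\subset\mathbb R^{\mathcal X}$ be the linear span of the $P_y$. Their affine hull is
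$$\mathcal A\triangleq\Big\{Q\in\mathcal V:\sum_xQ(x)=1\Big\},$$
whose elements may have negative entries.

We say that $F:\mathcal X^n\to\mathbb R$ has *level* $\theta$ if $\sum_{x^n}P_{y^n}(x^n)F(x^n)=\theta$ for every $y^n$. By multilinearity, we then have
$$\sum_{x^n}Q_1(x_1)\cdots Q_n(x_n)F(x^n)=\theta\qquad\text{for all }Q_1,\dots,Q_n\in\mathcal A.\tag{1}$$
The output of a channel $K(z|x^n)$ is independent of $Y^n$ and has distribution $\pi$ if and only if each $K(z|\cdot)$ has level $\pi(z)$.

By (1), the output distribution of an extractor is unchanged if its input is drawn i.i.d. from a probability distribution $Q\in\mathcal A$. For every such $Q$, it follows that
$$0\le\kappa_{\rm g}\le H(Q).\tag{2}$$

### 2.2 Minimum Cost

**Theorem 1.** For every source $(X,Y)$, every cost function $c$, and every $R\ge0$,
$$C_{\rm g}(R)=D(R+\kappa_{\rm g}).$$

By a *unit vector* we mean a vector with one entry $1$ and all other entries $0$.

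**Theorem 2.** We have $\kappa_{\rm g}=0$ if and only if $\mathcal A$ contains a unit vector.

Both theorems are proved in Section 4. The next proposition, proved in the Appendix, makes the cost explicit when the encoder knows the confidential sequence.

**Proposition 1.** If $Y$ is a function of $X$, then $\kappa_{\rm g}=\min_yH(P_y)$.

**Example 1.** Consider the ternary example of [1, Section 3.2]. Here $X$ is uniform on $\mathcal X=\hat{\mathcal X}=\{0,1,2\}$, $Y=\mathbf 1\{X\ne0\}$, and $c$ is the Hamming cost. Since $P_0$ is a unit vector, $C_{\rm g}(R)=D(R)$.

By convexity, we may take the test channel to be symmetric under the exchange of $1$ and $2$. Independence then forces its rows to be
$$(1-\alpha,\tfrac\alpha2,\tfrac\alpha2),\qquad(1-\alpha,\alpha(1-p),\alpha p),\qquad(1-\alpha,\alpha p,\alpha(1-p)).$$
With $p'=\alpha p+(1-\alpha)/2$, the cost is $\frac13+\frac23p'$. With $h$ the binary entropy function,
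$$I(X;\hat X)=\tfrac23\alpha(\log2-h(p))\ge\tfrac23(\log2-h(p')).$$
Thus $\alpha=1$ is optimal, and
$$C_{\rm g}(R)=\tfrac13+\tfrac23\,h^{-1}\big(\max\{0,\log2-\tfrac32R\}\big),$$
where $h^{-1}$ takes values in $[0,\frac12]$. The advantage over repeated symbols disappears at $R=0$. The full advantage needs exactly the rate $\frac23\log2$.

**Example 2.** Let $Y$ be uniform on $\mathbb Z_5$ and $P_y(x)=\frac15\big(1+\cos\frac{2\pi(x-y)}5\big)$. We claim that $\kappa_{\rm g}=\frac12\log5$.

The Fourier transform of $P_y$ vanishes at $\pm2$. For $t\ne0$, either $t$ or $2t$ is $\pm2$. Hence $W=X_1+2X_2$ is uniform given any $y^2$, which gives the lower bound.

Conversely, $Q_y(x)=\frac15\big(1+(\sqrt5-1)\cos\frac{2\pi(x-y)}5\big)$ is a nonnegative element of $\mathcal A$ with $Q_y(y)=1/\sqrt5$. For any extractor, (1) gives $P_W(z)\ge5^{-\ell/2}P_{W|X^\ell}(z|x^\ell)$. Thus $H(W)-H(U)\le I(X^\ell;W)\le\frac\ell2\log5$. These two arguments are modeled on those for the Shannon capacity of the pentagon [14].

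## 3. Minimum Cost of Perfect Erasure with a Uniform Random Number

### 3.1 Problem Formulation

We now require the random number to be uniform, as in [1]. Its entropy is then the logarithm of its size.

**Definition 3.** We define $C_{\rm u}(R)$ and $\kappa_{\rm u}$ by restricting Definitions 1 and 2 to uniform random numbers.

**Definition 4.** A source is *rational* if every $P_y(x)$ is rational. For such a source, $d$ denotes the least positive sum of the entries of an integer vector in $\mathcal V$.

Clearly $0\le\kappa_{\rm u}\le\kappa_{\rm g}$. Also, $d=1$ if and only if $\mathcal A$ contains an integer vector. Neither $P_Y$ nor $c$ needs to be rational.

### 3.2 Minimum Cost

**Theorem 3.** For every rational source, every cost function $c$, and every $R\ge0$,
$$C_{\rm u}(R)=D(R+\kappa_{\rm u}).$$

**Theorem 4.** For every rational source, $\kappa_{\rm u}\le\log d$. Moreover, $\kappa_{\rm u}=0$ if and only if $\mathcal A$ contains an integer vector.

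These theorems are also proved in Section 4. If $NP_y$ is an integer vector, then $d$ divides $N$. This gives a single-letter formula for a dense set of sources.

**Corollary 1.** If the source is rational and two of the $P_y$ have coprime common denominators, then $C_{\rm u}(R)=D(R)$ for all $R\ge0$.

**Remark 1.** The condition of Berger and Yeung says that *some unit vector* lies outside $\mathcal A$. We have $\kappa_{\rm g}>0$ exactly when *every unit vector* does. For rational sources, $\kappa_{\rm u}>0$ exactly when *every integer vector* does.

For instance, let $P_0=(\frac12,\frac12,0)$. If $P_1=(0,\frac34,\frac14)$, then $d=2$ and $\kappa_{\rm u}>0$. If $P_1=(0,\frac23,\frac13)$, then $3P_1-2P_0=(-1,1,1)$, and $\kappa_{\rm u}=0<\kappa_{\rm g}$.

**Example 3.** Let $Y$ be a fair bit, and let $P_0,P_1$ be uniform on disjoint sets of sizes $m_0\le m_1$. Then $d=\gcd(m_0,m_1)$. The index of $X$ in its set, reduced modulo $d$, is uniform and independent of $Y$. Hence $\kappa_{\rm u}=\log d$.

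For the Hamming cost, $\Gamma_{\min}=1-1/(2m_0)$. We have $\Gamma^*\ge\frac12$, because $\hat X$ lies in the same set as $X$ with probability $\frac12$. This value is attained by keeping $X$ if $Y=0$ and drawing $\hat X$ from $P_0$ otherwise, which gives $I(X;\hat X)=\frac12\log m_0$. Therefore $C_{\rm u}(0)=0.5$ for sizes $(1000,1000)$, while $C_{\rm u}(0)=0.9995$ for sizes $(1000,1001)$.

The next theorem covers Lebesgue-almost every source.

**Theorem 5.** Suppose that, for some $y\neq y'$, the entries of $P_y$ and $P_{y'}$, with one entry of each omitted, are algebraically independent over $\mathbb Q$. Then every encoder that uses a uniform random number and satisfies $I(Y^n;\hat X^n)=0$ has average cost at least $\Gamma_{\min}$. In particular, $C_{\rm u}(R)=\Gamma_{\min}$ for all $R$.

*Proof.* Fix $i$ and $\hat x^n$. Let $\varphi(P,Q)$ be the probability of the output $\hat x^n$ when the input symbols are independent, the $i$th has distribution $Q$, and the others have distribution $P$. Since the random number is uniform, $\varphi$ is a polynomial with rational coefficients.

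Independence gives $\varphi(P_y,P_{y'})=\varphi(P_y,P_y)$. By the assumption, $\varphi(P,Q)=\varphi(P,P)$ for all distributions $P$ and $Q$. Taking $P=P_X$ and $Q$ a unit vector shows that $\hat X^n$ is independent of $X_i$. Thus $\mathrm E[c(X_i,\hat X_i)]\ge\Gamma_{\min}$. ∎

**Remark 2.** This shows that rationality cannot be dropped from Theorem 3. Near the source of Example 1, the cross product $w=P_0\times P_1$ has level $0$ and is close to $(0,-\frac12,\frac12)$. The test channel that outputs $2$ with probability $(1+w(x))/2$, and $1$ otherwise, has cost close to $\frac12$. Hence $\Gamma^*<\Gamma_{\min}$ on an open set of sources.

If $\Gamma^*=\Gamma_{\min}$, repeating one symbol is always optimal. Otherwise, convexity gives $D(r)<\Gamma_{\min}$ for every $r>0$, and Theorems 1–5 yield Table 1.

**Table 1.** Optimality of repeating one symbol when $\Gamma^*<\Gamma_{\min}$.

| Random number | Source | $R=0$ | $R>0$ |
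|---|---|---|---|
| general | any | optimal iff $\mathcal A$ contains a unit vector | not optimal |
| uniform | rational | optimal iff $\mathcal A$ contains an integer vector | not optimal |
| uniform | as in Theorem 5 | optimal | optimal |

## 4. Proofs of Theorems

We prove Theorems 1 and 3 together. In the *general case*, $\kappa=\kappa_{\rm g}$. In the *uniform case*, the source is rational, $\kappa=\kappa_{\rm u}$, and all random numbers must be uniform. Note that a tuple of independent uniform random numbers is uniform.

### 4.1 Fundamental Lemmas

A random number $U$ *realizes* a channel $K:\mathcal S\to\mathcal Z$ between finite sets if there is a map $\phi$ with $\phi(s,U)\sim K(\cdot|s)$ for every $s$.

**Lemma 1.**

(a) Every $K$ is realized by a random number with at most $|\mathcal S||\mathcal Z|$ values.

(b) Suppose that $U$ realizes $K_0$ and $K\ge(1-\eta)K_0$ entrywise, where $0\le\eta\le1$. Then $K$ is realized by $(U,T)$, where $T$ is independent of $U$ and $H(T)\le\log2+\eta\log(|\mathcal S||\mathcal Z|)$.

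*Proof.* For (a), cut $[0,1)$ at the cumulative sums of all rows of $K$, and choose a piece with probability equal to its length. For (b), write $K=(1-\eta)K_0+\eta K_1$. With probability $1-\eta$, let $T$ be a special symbol that selects $K_0$. Otherwise, let $T$ be the random number of (a) for $K_1$. ∎

**Lemma 2.** For every $K$ there is an integer $N$ with the following property. For each $t\ge1$, there are a random number $T$ with at most $N$ values and a procedure that, given $s$, samples exactly from $K(\cdot|s)$ as follows.

- It reads at most $t$ fair bits one by one, and at most $H(K(\cdot|s))/\log2+2$ on average.
- It then reads $T$ with probability at most $|\mathcal Z|2^{-t}$.

If $K$ is rational, $T$ can be taken to be uniform.

*Proof.* The Knuth–Yao tree [11] has a leaf labeled $z$ at depth $j$ exactly when the digit of $2^{-j}$ in $K(z|s)$ is $1$, where terminating expansions are used when they exist. Fair bits reach a leaf at expected depth at most $H(K(\cdot|s))/\log2+2$.

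Stop at depth $t$. The probability still owed to $z$ is $2^{-t}\{2^tK(z|s)\}$, where braces denote the fractional part. The number of unfinished nodes is $\sum_z\{2^tK(z|s)\}\le|\mathcal Z|$. At these nodes, finish by Lemma 1(a), with $N=|\mathcal S||\mathcal Z|$.

If $K$ is rational, let $N$ be a common denominator of its entries and let $T$ be uniform on $[N]$. Each pair of an unfinished node and a value of $T$ has probability $2^{-t}/N$. Assign $N\{2^tK(z|s)\}$ of these pairs to $z$. ∎

**Lemma 3.** Let $Z$ be the output of a channel with input $X^n$, and let $\hat X^n$ be a function of $Z$. If $Z$ is independent of $Y^n$, then
$$\mathrm E[c_n(X^n,\hat X^n)]\ge D\big(I(X^n;Z)/n\big).$$

*Proof.* We have $Y_i-X_i-\hat X_i$ and $I(Y_i;\hat X_i)=0$. Hence $\mathrm E[c(X_i,\hat X_i)]\ge D(I(X_i;\hat X_i))$. Since the $X_i$ are independent, $\sum_iI(X_i;\hat X_i)\le I(X^n;Z)$. The claim follows because $D$ is convex and nonincreasing. ∎

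An extractor that nearly attains $\kappa$ may need a random number of large rate. The next lemma avoids this by feeding part of the output back.

**Lemma 4.** Let $R>0$ and $0<r<R+\kappa$. For infinitely many $k$, there is an extractor of blocklength $k$ whose random number has entropy at most $kR$ and whose output distribution $\pi_k$ has the following form. It is supported on $[L_k]\cup\{*\}$, it is constant on $[L_k]$, and
$$\pi_k(*)\to0,\qquad\tfrac1k\log L_k\to r.$$

*Proof.* If $\kappa=0$, output a uniform random number of size $\lceil e^{kr}\rceil$. Otherwise, write $r=r_1+r_2$ with $0<r_1<\kappa$ and $0<r_2<R$. Take an extractor $W=\psi(X^\ell,U)$ with $H(W)-H(U)=\ell r_1+2\delta$, where $\delta>0$.

We first generate $m$ independent copies $U^m$ of $U$ from a uniform $S\in[G]$ and an independent $T$, where
$$G\le\lceil e^{m(H(U)+\delta)}\rceil,\qquad H(T)=o(m).$$
In the uniform case, take $S=U^m$ and $T$ constant. In the general case, let $G$ equal the bound above, and let
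$$\mathcal T=\{u^m:P_{U^m}(u^m)\ge e^{-m(H(U)+\delta/2)}\},$$
so that $P_{U^m}(\mathcal T)\to1$. Map $[G]$ into $\mathcal T$, giving at most $\lceil GP_{U^m}(u^m)/P_{U^m}(\mathcal T)\rceil$ points to $u^m$. The image of $S$ has distribution at most $(1+o(1))P_{U^m}$ entrywise. Lemma 1(b), with a one-point input set, supplies $T$.

A *round* applies $\psi$ to $m$ fresh source blocks, using $U^m$. Given any confidential sequence, its result $W^m$ is i.i.d. with distribution $P_W$. Let $B=\lceil e^{m\ell r_1}\rceil$. Split each type class of $W^m$ into groups of size $GB$ and a remainder of size less than $GB$. The round *fails* if $W^m$ lies in a remainder.

The remainders contain at most $e^{m(H(W)-\delta+o(1))}$ sequences, so the failure probability $\eta_m$ tends to $0$. Given success, the position of $W^m$ in its group is a uniform pair $(S',V)\in[G]\times[B]$.

Fix $J$ with $(H(U)+\delta)/(J\ell)<R-r_2$, and let $k=Jm\ell$. Run $J$ rounds, each with a fresh copy of $T$. Each round after the first uses the preceding $S'$ as its $S$. If some round fails, output $*$. Otherwise, output $(V_0,V_1,\dots,V_J)$, where $V_j$ comes from round $j$ and $V_0$ is a fresh uniform random number of size $\lceil e^{kr_2}\rceil$.

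By induction, given any $y^k$, the first $j$ rounds succeed with probability $(1-\eta_m)^j$, and then $V_1,\dots,V_j$ and the last $S'$ are jointly uniform. Thus the output distribution does not depend on $y^k$ and has the required form. The entropy used is $\log G+JH(T)+\log\lceil e^{kr_2}\rceil$, which is at most $kR$ for large $m$. ∎

The last lemma gives a lossy source code whose index is exactly uniform and exactly independent of the confidential sequence.

**Lemma 5.** Let $Y-X-\hat X$ and $I(Y;\hat X)=0$, and let $\frac1k\log L_k\to r>I(X;\hat X)$. For large $k$, there are codewords $\hat x^k(z)$, $z\in[L_k]$, and a channel $K_0:\mathcal X^k\to[L_k]$ such that each $K_0(z|\cdot)$ has level $1/L_k$, and its output $Z$ satisfies
$$\mathrm E[c_k(X^k,\hat x^k(Z))]\le\mathrm E[c(X,\hat X)]+o(1).$$
For a rational source, $K_0$ can be taken to be rational.

*Proof.* On the support of $\hat X$, let $\lambda(x,\hat x)=P_{\hat X|X}(\hat x|x)/P_{\hat X}(\hat x)$. Then
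$$\sum_xP_y(x)\lambda(x,\hat x)=1,\qquad\sum_{\hat x}P_{\hat X}(\hat x)\lambda(x,\hat x)=1.\tag{3}$$
Fix $s$ with $I(X;\hat X)<s<r$. Define $\Lambda(x^k,\hat x^k)=\prod_{i=1}^k\lambda_i$, where
$$\lambda_i=\begin{cases}\lambda(x_i,\hat x_i)&\text{if }\prod_{j<i}\lambda_j\le e^{ks},\\ 1&\text{otherwise.}\end{cases}$$
We have $0\le\Lambda\le e^{ks}\max\lambda$. Sum out the coordinates from last to first by (3). This shows that $\Lambda(\cdot,\hat x^k)$ has level $1$ for every $\hat x^k$. It also shows that $\Lambda(x^k,\cdot)$ has mean $1$ under $P_{\hat X}^k$ for every $x^k$.

In particular, $P_X^kP_{\hat X}^k\Lambda$ is a probability distribution. It agrees with $P_{X\hat X}^k$ on the pairs for which no partial product exceeds $e^{ks}$. By the strong law of large numbers, these pairs have $P_{X\hat X}^k$-probability $1-o(1)$. Hence the mean of $c_k$ under this distribution is $\mathrm E[c(X,\hat X)]+o(1)$.

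Draw the codewords independently from $P_{\hat X}^k$. Put $\Lambda_z=\Lambda(\cdot,\hat x^k(z))$ and $\bar\Lambda=L_k^{-1}\sum_z\Lambda_z$. By the Chernoff bound,
$$\Pr\Big\{\max_{x^k}\bar\Lambda(x^k)>1+\frac1k\Big\}\le|\mathcal X|^k\exp\Big(-\frac{L_k}{3k^2e^{ks}\max\lambda}\Big)\to0.$$
Thus some codebook satisfies both $\bar\Lambda\le1+1/k$ and
$$\frac1{L_k}\sum_{z,x^k}P_X^k(x^k)\Lambda_z(x^k)c_k(x^k,\hat x^k(z))\le\mathrm E[c(X,\hat X)]+o(1).\tag{4}$$
With $\beta=k/(k+1)$, define
$$K_0(z|x^k)=\frac{\beta\Lambda_z(x^k)+1-\beta\bar\Lambda(x^k)}{L_k}.$$
This is nonnegative, sums to $1$ over $z$, and has level $1/L_k$. Its cost exceeds the left side of (4) by at most $(1-\beta)c_{\max}$.

For a rational source, the channels with these levels form a polytope with rational vertices. Rational channels are dense in it, which proves the last claim. ∎

### 4.2 Direct Part of Theorems 1 and 3

We use two block encoders with exactly the same output distribution. One has low cost and uses little randomness on average. The other ignores the cost but always stays within the budget.

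Let $\Gamma=D(R+\kappa)$ and $\rho=\min\{r\ge0:D(r)\le\Gamma\}$, so that $\rho\le R+\kappa$. Let $\hat X$ attain $D(\rho)$, and fix $\delta>0$. Apply Lemma 4 with $R+2\delta$ in place of $R$ and with $r=\rho+\delta$. Then apply Lemma 5 with the same $L_k$.

Let $K$ be the channel to $\mathcal Z=[L_k]\cup\{*\}$ that outputs $*$ with probability $\pi_k(*)$ and otherwise follows $K_0$. Assign any codeword to $*$. Each $K(z|\cdot)$ has level $\pi_k(z)$, and the cost $\Gamma_k$ of $K$ is at most $\Gamma+o(1)$. In the uniform case, $\pi_k(*)$ is rational, and so is $K$.

Let $Z$ be the output of $K$. Lemma 3 gives $D(I(X^k;Z)/k)\le\Gamma+o(1)$. By the definition of $\rho$, this implies $I(X^k;Z)\ge k(\rho-o(1))$. Therefore
$$H(Z|X^k)\le\log(L_k+1)-I(X^k;Z)\le k(\delta+o(1)).$$
Fix $k$ so large that $\Gamma_k\le\Gamma+\delta$ and $H(Z|X^k)/\log2+2<2k\delta$. Apply Lemma 2 to $K$, with $t$ so large that $\epsilon=|\mathcal Z|2^{-t}$ satisfies $2\epsilon\log N\le k\delta$.

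For blocklength $n$, let $b=\lfloor n/k\rfloor$. The random number has three independent parts:

- $\lceil2bk\delta\rceil+t$ fair bits;
- $\lceil2b\epsilon\rceil+1$ independent copies of $T$;
- $b$ independent copies of the extractor's random number, one for each block.

Its asymptotic rate is at most $R+5\delta$, and it is uniform in the uniform case.

The encoder processes $b$ blocks of length $k$ in order. If at least $t$ bits and one copy of $T$ are unread, it obtains $Z_j$ from block $j$ by the procedure of Lemma 2. Otherwise, it obtains $Z_j$ by the extractor. It overwrites the block with $\hat x^k(Z_j)$. The last $n-bk$ symbols are overwritten with a fixed symbol.

To check independence, condition on $Y^n=y^n$ and on everything read before block $j$. This determines which rule is used. Block $j$ still has the product distribution specified by its part of $y^n$. The unread random numbers are independent of it and retain their distributions. Under either rule, $Z_j$ therefore has distribution $\pi_k$. Thus $Z_1,\dots,Z_b$ are i.i.d. with distribution $\pi_k$ for every $y^n$, and $I(Y^n;\hat X^n)=0$.

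To evaluate the cost, extend the supplies of bits and copies of $T$ indefinitely, and consider the encoder that always uses the first rule. Its blocks are i.i.d. By the law of large numbers, with probability tending to $1$ it reads at most $2bk\delta$ bits and $2b\epsilon$ copies of $T$. On this event it coincides with our encoder. Hence $c_n(X^n,\hat X^n)$ converges to $\Gamma_k$ in probability, and also in mean.

Thus $(R+5\delta,\Gamma+\delta)$ is perfectly achievable. Letting $\delta$ decrease sufficiently slowly with $n$ shows that $(R,\Gamma)$ is perfectly achievable. ∎

### 4.3 Converse Part of Theorems 1 and 3

An encoder with $I(Y^n;\hat X^n)=0$ is itself an extractor. Hence
$$I(X^n;\hat X^n)\le H(\hat X^n)\le H(U_n)+n\kappa.$$
By Lemma 3, its average cost is at least $D(H(U_n)/n+\kappa)$. The continuity of $D$ completes the proof. ∎

**Remark 3.** Theorems 1 and 3 also hold for the worst-case cost of [1], which is the limit superior in probability of $c_n$. The direct part gives convergence in probability. The converse carries over because the cost is bounded.

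### 4.4 Proofs of Theorems 2 and 4

Let $a=|\mathcal X|$, $q=a+1$, and $\gamma=1+1/(2a)$. A *line* is a set of $a$ points of $\mathcal X^n$ that agree outside one coordinate. Given a coloring $\chi:\mathcal X^n\to[q]$, a line is *rainbow* if its points have distinct colors. Exactly one color is missing from a rainbow line.

Let $w:\mathcal X\to\mathbb R$ have level $0$. For a line $\sigma$ in direction $i$, define $w_\sigma(x^n)=w(x_i)$ on $\sigma$ and $w_\sigma=0$ elsewhere. Then $w_\sigma$ has level $0$.

The next lemma gives a channel $F_j/q$ whose output is independent of $Y^n$ and whose information density is at least $\log\gamma$ with probability one.

**Lemma 6.** Suppose that $w$ has level $0$ and is nowhere zero. For all large $n$, there are a coloring $\chi$ and functions $F_1,\dots,F_q$ on $\mathcal X^n$ such that:

1. every point lies on a rainbow line;
2. each $F_j$ has level $1$, and $\sum_jF_j=q$;
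3. $F_j(u)=0$ if $\chi(u)=j$, and $F_j(u)\ge\gamma$ otherwise.

If $w$ is rational, so are the $F_j$.

*Proof.* For a rainbow line $\sigma$ and $v\in\sigma$, let
$$e_j(\sigma,v)=\mathbf 1\{j\text{ is missing from }\sigma\}-\mathbf 1\{j=\chi(v)\}.$$
For other lines, let $e_j(\sigma,v)=0$. For $u\in\sigma$, put
$$\xi_j(\sigma,u)=\sum_{v\in\sigma}e_j(\sigma,v)\frac{w_\sigma(u)}{w_\sigma(v)}.$$
We have $\sum_j\xi_j=0$ and $\xi_{\chi(u)}(\sigma,u)=-\mathbf 1\{\sigma\text{ is rainbow}\}$. Also, $|\xi_j|\le a\omega$, where $\omega=\max|w|/\min|w|$.

Color the points independently and uniformly. Given $\chi(u)$, the $n$ lines through $u$ are colored independently, and each is rainbow with probability $p=a!/q^{a-1}$. Hence the conditional mean of $\xi_j(\sigma,u)$ is $-p$ for $j=\chi(u)$. By symmetry among the other $a$ colors, it is $p/a$ for $j\ne\chi(u)$.

Fix $\epsilon\in(0,1)$. Call $u$ *bad* if, for some $j$, the sum $\sum_{\sigma\ni u}\xi_j(\sigma,u)$ differs from its conditional mean by more than $\epsilon pn$. By Hoeffding's inequality, this has probability $e^{-\Omega(n)}$, uniformly in $u$. The event depends only on the colors within Hamming distance $1$ of $u$. It is therefore mutually independent of all but at most $(an)^2$ other such events.

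The Lovász local lemma [15] states that finitely many events of probability at most $p_0$, each mutually independent of all but at most $d_0$ others, can all be avoided if $ep_0(d_0+1)\le1$. For large $n$, we can thus fix a coloring with no bad point.

The number $\deg(v)$ of rainbow lines through $v$ then lies between $(1-\epsilon)pn$ and $(1+\epsilon)pn$. This proves property 1. Define
$$F_j=1+\sum_v\frac1{\deg(v)}\sum_{\sigma\ni v}e_j(\sigma,v)\frac{w_\sigma}{w_\sigma(v)}.$$
Property 2 holds because $w_\sigma$ has level $0$ and $\sum_je_j=0$. At a point $u$,
$$F_j(u)=1+\sum_{\sigma\ni u}\sum_{v\in\sigma}\frac{e_j(\sigma,v)}{\deg(v)}\,\frac{w_\sigma(u)}{w_\sigma(v)}.$$
If $\chi(u)=j$, only the terms with $v=u$ and $\sigma$ rainbow are nonzero. They sum to $-1$, so $F_j(u)=0$. If $\chi(u)\ne j$, replace each $\deg(v)$ by $pn$ and bound the error in the at most $an$ terms. This gives
$$F_j(u)\ge1+\frac1a-\epsilon-\frac{a\omega\epsilon}{(1-\epsilon)p},$$
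which is at least $\gamma$ if $\epsilon$ was chosen small enough. ∎

*Proof of Theorem 2.* If $\mathcal A$ contains a unit vector, (2) gives $\kappa_{\rm g}=0$.

Otherwise, $\mathcal V$ contains no unit vector. For each $x$, some vector orthogonal to $\mathcal V$ is then nonzero at $x$. A suitable linear combination $w$ of these vectors has level $0$ and is nowhere zero.

Fix $n$ and $F_j$ as in Lemma 6. For $m$ blocks $u_1,\dots,u_m\in\mathcal X^n$, let
$$K(z|u^m)=\prod_{i=1}^m\frac{F_{z_i}(u_i)}q,\qquad z\in[q]^m.$$
Its output is uniform and independent of $Y^{nm}$, and its nonzero entries are at least $(\gamma/q)^m$.

Let $G=\lceil m(q/\gamma)^m\rceil$. For each input, map $[G]$ to $[q]^m$, giving at most $\lceil GK(z|u^m)\rceil$ points to $z$. A uniform number on $[G]$ then realizes a channel $K_0\le(1+1/m)K$. By Lemma 1(b) with $\eta=1/(m+1)$, $K$ is realized with entropy $m\log(q/\gamma)+O(\log m)$. Its output has entropy $m\log q$. Letting $m\to\infty$, we obtain $\kappa_{\rm g}\ge(\log\gamma)/n>0$. ∎

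*Proof of Theorem 4.* Choose $Q\in\mathcal A$ such that $dQ$ is an integer vector. Consider an extractor of blocklength $\ell$ with a uniform random number of size $M$. By (1), every output probability is a multiple of $1/(Md^\ell)$. Hence $H(W)\le\log M+\ell\log d$, and $\kappa_{\rm u}\le\log d$.

It remains to show that $d\ge2$ implies $\kappa_{\rm u}>0$. We construct nonnegative integer-valued functions of exponentially small level whose sum is almost constant.

*Step 1: a signed integer function of level $1/d$.* The lattice $\mathcal V\cap\mathbb Z^{\mathcal X}$ spans $\mathcal V$ because the source is rational. It is a direct summand of $\mathbb Z^{\mathcal X}$ because the quotient is torsion-free. The map $v\mapsto\frac1d\sum_xv(x)$ is an integer-valued homomorphism on this lattice, so it extends to $\mathbb Z^{\mathcal X}$. The extension is the inner product with an integer vector $b$, which has level $1/d$.

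The integer vector $w=1-db$ has level $0$. It is nowhere zero, since its entries are congruent to $1$ modulo $d$. Let $B=\prod_x|w(x)|$. Apply Lemma 6 with $n$ so large that $\theta_0=B/d^n\le\frac12$.

*Step 2: matching the zeros.* The function $G_0(x^n)=B\prod_ib(x_i)$ has level $\theta_0$. Choose a rainbow line $\sigma(v)$ through each point $v$, and let
$$G_j=G_0-\sum_{v:\chi(v)=j}\frac{G_0(v)}{w_{\sigma(v)}(v)}\,w_{\sigma(v)},\qquad j\in[q].$$
This function is integer-valued and has level $\theta_0$. It vanishes on the points of color $j$, because $\sigma(v)$ contains no other point of the color of $v$.

Thus $\Delta_j=F_j-G_j/\theta_0$ is rational, has level $0$, and vanishes on color $j$. Let $N$ be a positive integer such that all $N\Delta_j$ are integer-valued.

*Step 3: rounding.* For each $m$, choose an integer multiple $\theta$ of $\theta_0^m$ in $[\gamma^{-m/2},2\gamma^{-m/2}]$. This is possible because $\theta_0\le\gamma^{-1/2}$. For $z\in[q]^m$ and blocks $u_1,\dots,u_m\in\mathcal X^n$, define
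$$\Phi_z=\theta\prod_iF_{z_i}(u_i),\qquad\Psi_z=\theta\prod_i\frac{G_{z_i}(u_i)}{\theta_0}.$$
Both have level $\theta$. The first is nonnegative and the second is integer-valued. Telescoping gives
$$\Phi_z=\Psi_z+\sum_{i=1}^m\Delta_{z_i}(u_i)\,g_{z,i},\qquad g_{z,i}=\theta\prod_{s<i}\frac{G_{z_s}(u_s)}{\theta_0}\prod_{s>i}F_{z_s}(u_s).$$
Now let
$$\tilde\Phi_z=\Psi_z+\sum_{i=1}^mN\Delta_{z_i}(u_i)\left\lfloor\frac{g_{z,i}}N\right\rfloor.$$
This function is integer-valued. Since $g_{z,i}$ does not depend on $u_i$, each summand has level $0$. Hence $\tilde\Phi_z$ has level $\theta$.

If $\chi(u_s)=z_s$ for some $s$, then $\Phi_z$, $\Psi_z$, $\Delta_{z_s}(u_s)$, and all $g_{z,i}$ with $i\ne s$ vanish. In this case $\tilde\Phi_z=0$. Otherwise,
$$\Phi_z\ge\theta\gamma^m\ge\gamma^{m/2},\qquad|\tilde\Phi_z-\Phi_z|\le mN\max_{j,u}|\Delta_j(u)|.$$
Therefore, for large $m$, we have
$$0\le\tilde\Phi_z\le(1+\epsilon_m)\Phi_z$$
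for all $z$ and all inputs, where $\epsilon_m=O(m\gamma^{-m/2})$.

*Step 4: the extractor.* Since $\sum_z\Phi_z=\theta q^m$, we have $\sum_z\tilde\Phi_z\le M\triangleq\lceil(1+\epsilon_m)\theta q^m\rceil$. For each input $u^m$, assign $\tilde\Phi_z(u^m)$ values of a uniform number on $[M]$ to the output $z$, and the remaining values to $*$. Each $z$ has probability $\theta/M$ given any $y^{nm}$, so this is an extractor.

As $\theta q^m\to\infty$, we have $\theta q^m/M\to1$. Thus
$$H(W)\ge\frac{\theta q^m}M\log\frac M\theta\ge(1-o(1))\,m\log q,$$
while $\log M\le m\log q-\frac m2\log\gamma+O(1)$. Letting $m\to\infty$, we obtain $\kappa_{\rm u}\ge(\log\gamma)/(2n)>0$. ∎

## 5. Conclusion

We characterized the trade-off between the cost of perfect erasure and the rate of the random number as a constrained distortion-rate function shifted by a constant of the source. The result holds for all finite memoryless sources with general random numbers, and for rational ones with uniform random numbers. The shift vanishes exactly when the affine hull of the conditional distributions contains a unit vector or an integer vector, respectively. The value of a positive shift in general remains open, as does the uniform case for sources covered by neither Theorem 3 nor Theorem 5.

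## Appendix: Proof of Proposition 1

The upper bound is (2). For the lower bound, let $0<r<s<\min_yH(P_y)$ and $L=\lceil e^{kr}\rceil$. The encoder knows $y^k$.

By Chebyshev's inequality, the sequences with $P_{y^k}(x^k)>e^{-ks}$ have total conditional probability at most $\epsilon_k$, where $\epsilon_k\to0$ does not depend on $y^k$. Map them to $*$. Put the other sequences one by one into the currently lightest of $L$ bins. This defines a deterministic channel $K_0$. Its output distribution $\mu_{y^k}$ given $y^k$ is bounded entrywise by $\mu$, where
$$\mu(*)=\epsilon_k,\qquad\mu(z)=1/L+e^{-ks}\quad(z\in[L]).$$

Choose $\eta$ so that $\pi=(1-\eta)\mu$ is a probability distribution. Then $\eta\to0$. The channel
$$K(z|x^k)=(1-\eta)\big(K_0(z|x^k)+\mu(z)-\mu_{y^k}(z)\big)$$
has output distribution $\pi$ for every $y^k$. By Lemma 1(b), it is realized with entropy $o(k)$. Since $H(\pi)\ge kr-o(k)$, we have $\kappa_{\rm g}\ge r$. ∎
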